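\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\title{Preconditioned primal-dual algorithms with optimal non-ergodic rates for the KKT residual}
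\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Maul\'en and Peypouquet obtained a non-ergodic $\bigO(1/k)$ rate for the primal-dual gap of an inexact algorithm with antisymmetric preconditioners, for bilinear saddle point problems with smooth and nonsmooth terms. We give an algorithm with subproblems of the same form whose last iterate, after $N$ steps, has both its gap and its KKT residual of order $L/N^2$. Here $L$ is the smoothness constant, and the bound does not depend on the coupling operator $A$. This order is optimal. The best residual rate we know of for methods of this type is $o(1/k)$. Computational errors need not be summable for the residual to vanish. With restarts and sufficiently small errors, the rates become $o(1/k^2)$ and the outputs converge weakly. The same theorem gives a fully split, single-loop method with the optimal residual rate $\bigO(L/N^2+\|A\|/N)$.

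\medskip
\textbf{Keywords:} Saddle point problem $\cdot$ Primal-dual algorithm $\cdot$ KKT residual $\cdot$ Inexact iterations
\end{abstract}

\section*{Introduction}

Given a bounded linear operator $A:\mathcal X\to\mathcal Y$ between real Hilbert spaces, we study
\begin{equation}\label{PD}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \lag(x,y):=\Phi(x)+\inner{Ax}{y}-\Gamma(y),\qquad \Phi=f+F,\quad \Gamma=g+G.
\end{equation}
The functions $f,g$ are proper, convex and lower semicontinuous, and $F,G$ are convex with $L$-Lipschitz gradients. Taking $\Gamma(y)=\inner{b}{y}$ gives the problem of minimizing $\Phi$ subject to $Ax=b$.

A pair $z=(x,y)$ can be assessed by its {\it primal-dual gap} $\lag(x,y^*)-\lag(x^*,y)$ at a saddle point $z^*=(x^*,y^*)$, or by its {\it KKT residual}
\[
\Res(z):=\Big(\dist\big(-A^*y,\partial\Phi(x)\big)^2+\dist\big(Ax,\partial\Gamma(y)\big)^2\Big)^{1/2}.
\]
The residual is the stronger measure. It vanishes only at solutions, and the gap is at most $\Res(z)\norm{z-z^*}$. The gap, on the other hand, is identically zero when $\Phi=\Gamma=0$.

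{\bf Antisymmetric preconditioners.} The classical rate for the algorithm of Chambolle and Pock \cite{CP} concerns averaged iterates. Building on the dynamics in \cite{Luo,AMPV}, Guo, Maul\'en and Peypouquet \cite{GMP} added the terms $\beta_kA^*(y_{k+1}-y_k)$ and $-\beta_kA(x_{k+1}-x_k)$ to a forward-backward step. Their iteration evaluates $\nabla F$ and $\nabla G$ once, and then solves a strongly monotone subproblem involving $f$, $g$ and $A$ with an error of norm $e_k$. Their main theorem bounds the gap at the current iterate. With constant step sizes, the gap tends to zero if $\sum\sqrt k\,e_k<\infty$, and is $\bigO(1/k)$ if $\sum ke_k<\infty$. When $L>0$, no admissible parameters give a better order in their bound.\footnote{In the notation of \cite{GMP}, the rate is $1/B_k^2$. If, say, $L_F>0$, their assumption gives $\alpha_k\ge L_F/2$ and $B_{k-1}^2\le\alpha_0\beta_k/(\beta_0\alpha_k)$. Hence $B_k^2-B_{k-1}^2=B_{k-1}^2/\beta_k\le2\alpha_0/(\beta_0L_F)$.}

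{\bf Accelerated rates.} Inertial methods with subproblems of this kind bring the gap down to $\bigO(1/k^2)$ \cite{BCN,DFV}. The closest result is due to He and Fang \cite{HF}. For smooth problems in finite dimension, they prove convergence of the iterates and a gap of order $o(1/k^2)$, but a residual of order $o(1/k)$. Li and Xiao \cite{LX} obtain the residual rate $\bigO(1/k^2)$, but each of their iterations approximates a resolvent of the whole saddle operator, $\nabla F$ and $\nabla G$ included. Among fully split methods, the rate $\bigO(L/N^2+\|A\|/N)$ is known for gap functions \cite{CLO}, and gradient evaluations can be saved by sliding \cite{LO}. The residual rates in \cite{YR,BNZ} are $\bigO(1/k)$ and $o(1/k)$, with no acceleration of the smooth terms.

{\bf Making residuals small.} More is known for minimization. A fixed Tikhonov term gives the order $L/N^2$ up to logarithms \cite{Nes12}. The logarithms disappear if an accelerated method is followed by OGM-G \cite{KF} or FISTA-G \cite{LPR}. The lemniscate method \cite{KRD} reaches this order in one pass for smooth functions. These arguments use the fact that no point has a lower objective value than the solution, which has no counterpart for \eqref{PD}. Another approach adds Tikhonov terms of increasing weight in successive stages, each handled by an inner method. It is due to Allen-Zhu \cite{AZ}, was made optimal for smooth minimization by Lan, Ouyang and Zhang \cite{LOZ}, and was applied to stochastic minimax problems by Chen and Luo \cite{CL}. We have not found the order $L/N^2$ established for the residual of \eqref{PD}.

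{\bf Our contribution.} We add inertia to the iteration of \cite{GMP}, together with one new Tikhonov term at each step. The coefficient $\beta_k$ of the preconditioner first grows and then returns to zero. After $N$ iterations, with errors of norms $e_1,\dots,e_N$, we obtain
\[
\Res(z_N)\le\frac{90L\norm{z_0-z^*}}{N^2}+9\left(\sum_{k=1}^N\frac{e_k^2}{N-k+1}\right)^{1/2},
\]
and a corresponding bound for the gap. The first term is optimal up to its constant. With restarts, the residual tends to zero as soon as $e_k\sqrt{\ln k}\to0$. For errors slightly smaller than $k^{-2}$, the residual and the gap are $o(1/k^2)$, and the outputs converge weakly to a solution.

The theorem also allows relative errors. This yields a method with no subproblems and residual $\bigO(L/N^2+\|A\|/N)$, as well as a bound on the total cost of the implicit method with no logarithmic factor. All these guarantees concern the final iterate of a run, not the intermediate ones.

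The accumulation of Tikhonov terms comes from \cite{AZ,CL,LOZ}, and the use of the final iterate as a comparison point comes from \cite{KF,LPR}. Relative errors and the restart step follow Solodov and Svaiter \cite{SS}, and the explicit treatment of $A$ is the reflection of Malitsky and Tam \cite{MT}. The new ingredient is an energy estimate (Lemma \ref{L:energy}) that combines these devices in one loop and with one comparison point, so that the coupling cancels.

Section \ref{s:main} presents the algorithm and the main theorem, which is proved in Section \ref{s:proof}. Section \ref{s:special} treats the fully split method and the cost of the subproblems. The appendix contains the estimates on the weights and the lower bounds.

\section{Algorithm and main result}\label{s:main}

On $\mathcal X\times\mathcal Y$, define
\[
h(z)=f(x)+g(y),\qquad H(z)=F(x)+G(y),\qquad \Psi=h+H,\qquad Kz=(A^*y,-Ax).
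\]
Then $\nabla H$ is $L$-Lipschitz, $K^*=-K$ and $\|K\|=\|A\|$. The operator $T=\partial h+\nabla H+K$ is maximally monotone. We have $\Res(z)=\dist(0,Tz)$, and the set of saddle points is $S=T^{-1}(0)$. For $z=(x,y)$ and $\zeta=(x',y')$ in $\dom\Psi$, write
\[
\gap(z,\zeta):=\Psi(z)-\Psi(\zeta)+\inner{K\zeta}{z-\zeta}=\lag(x,y')-\lag(x',y).
\]
Since $\Psi$ is convex and $K$ is monotone,
\begin{equation}\label{eq:sandwich}
\inner{s}{z-\zeta}\le\gap(z,\zeta)\le\inner{r}{z-\zeta}\qquad\text{for all }s\in T\zeta,\ r\in Tz.
\end{equation}

\subsection{Primal-dual iterations}

The parameters are an integer $N\ge2$, numbers $\mu>0$ and $\theta\in(0,1)$, weights $0=t_0<t_1<\dots<t_{N-1}$, and relative tolerances $\sigma_1,\dots,\sigma_N\ge0$. We set $\sigma_0=a_0=0$ and
\[
a_k=t_k-t_{k-1},\quad \beta_k=\frac{t_{k-1}}{a_k},\quad \tau_k=1+t_k,\quad \lambda_k=(1-\theta)\mu\tau_k^2,\quad \gamma=\mu t_{N-1}+L+3\sigma_N.
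\]
Start from any $z_0$, with $u_0=z_0$ and $\xi_0=0$. For $k=1,\dots,N-1$, compute $z_k$ and $u_k$ from
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
&w_k=\frac{\beta_kz_{k-1}+u_{k-1}}{1+\beta_k},\qquad u_k=z_k+\beta_k(z_k-z_{k-1}),\\
&\frac{\lambda_{k-1}}{a_k}(u_k-u_{k-1})+\mu(u_k-z_0)+\mu t_{k-1}(u_k-z_{k-1})\\
&\hspace{3cm}+\partial h(z_k)+\nabla H(w_k)+Ku_k\ \ni\ \varepsilon_k+\frac{\xi_k-\xi_{k-1}}{a_k}.
\end{aligned}
\right.
\end{equation}
The last step has no inertia and no antisymmetric preconditioner:
\begin{equation}\label{eq:last}
\gamma(z_N-z_{N-1})+\mu(z_N-z_0)+\partial h(z_N)+\nabla H(z_{N-1})+Kz_N\ \ni\ \varepsilon_N+\xi_N.
\end{equation}
The vectors $\varepsilon_k$ are arbitrary errors, as in \cite{GMP}, and need not be known. The vectors $\xi_k$ are known errors, subject to
\begin{equation}\label{eq:relative}
\norm{\xi_k}\le\sigma_k\norm{u_k-u_{k-1}}\quad(k<N),\qquad \norm{\xi_N}\le\sigma_N\norm{z_N-z_{N-1}}.
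\end{equation}
The error model of \cite{GMP} is the case $\sigma_k\equiv0$. By \eqref{eq:last}, the vector
\begin{equation}\label{eq:rN}
r_N:=\gamma(z_{N-1}-z_N)+\mu(z_0-z_N)+\nabla H(z_N)-\nabla H(z_{N-1})+\xi_N+\varepsilon_N
\end{equation}
belongs to $Tz_N$.

\begin{remark}\label{r:subproblem}
The term $Ku_k=Kz_k+\beta_kK(z_k-z_{k-1})$ contains the preconditioner of \cite{GMP}. Put
\[
\alpha_k=(1+\beta_k)\left(\frac{\lambda_{k-1}}{a_k}+\mu\tau_{k-1}\right)\qquad(k<N),
\]
and $\alpha_N=\gamma+\mu$, $\beta_N=0$, $a_N=1$, $w_N=z_{N-1}$. Every step then reads
\[
T_kz_k\ni\varepsilon_k+\frac{\xi_k}{a_k},\qquad T_kz:=\alpha_kz+\partial h(z)+(1+\beta_k)Kz-c_k,
\]
where $c_k$ is known after one evaluation of $\nabla H$. This is the subproblem of \cite{GMP}.
\end{remark}

\begin{remark}
Since $t_kz_k-t_{k-1}z_{k-1}=a_ku_k$, we have $\mu t_{k-1}(u_k-z_{k-1})=\mu\sum_{j=1}^{k-1}a_j(u_k-u_j)$. Thus every $u_j$ becomes the center of a Tikhonov term, although none has to be stored for this purpose.
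\end{remark}

\subsection{Non-ergodic convergence rates}

\begin{assumption}\label{a:par}
The parameters satisfy
\[
\frac{La_k^2}{t_k}+\sigma_k+\sigma_{k-1}\le\lambda_{k-1}\quad(1\le k\le N-1),\qquad L+4\sigma_N\le\theta\mu t_{N-1}.
\]
\end{assumption}

The first condition limits the growth of the weights, and the second requires the last weight to be large. We call
\begin{equation}\label{eq:standard}
\theta=\frac12,\qquad t_k=\tan^2\frac{k\pi}{2N}
\end{equation}
the {\it standard choice}. The errors $\varepsilon_k$ enter through
\[
\err:=\frac4\theta\left(\sum_{k=1}^{N-1}\frac{a_k}{\tau_k+\tau_{k-1}}\norm{\varepsilon_k}^2+\norm{\varepsilon_N}^2\right)^{1/2}.
\]

\begin{theorem}\label{T:main}
Let $z_N$ be generated by \eqref{eq:alg}--\eqref{eq:relative} under Assumption \ref{a:par}. For every $\zeta\in\dom\Psi$,
\begin{equation}\label{eq:main}
\frac2\mu\,\gap(z_N,\zeta)+\norm{z_0-\frac{r_N}{\mu}-\zeta}^2+\frac{\theta^2}{2}\norm{z_N-z_0}^2\le\norm{z_0-\zeta}^2+\frac{\err^2}{\mu^2}.
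\end{equation}
Moreover:
\begin{itemize}
\item[i)] If $z^*\in S$ and $\norm{z_0-z^*}\le R$, then
\[
\Res(z_N)\le\norm{r_N}\le2\mu R+\err,\qquad 0\le\gap(z_N,z^*)\le\frac{\mu R^2}{2}+\frac{\err^2}{2\mu}.
\]
\item[ii)] For the standard choice,
\[
\err\le9\left(\sum_{k=1}^N\frac{\norm{\varepsilon_k}^2}{N-k+1}\right)^{1/2},
\]
and Assumption \ref{a:par} holds with $\sigma_k\equiv0$ for every positive $\mu\ge45L/N^2$.
\end{itemize}
\end{theorem}

In particular, without errors and with $\mu=45L/N^2>0$, the residual is at most $90LR/N^2$ and the gap is at most $23LR^2/N^2$.

Restarts remove the need to fix $N$. Take any $v_0$. For $j\ge1$, run $2^j$ iterations from $v_{j-1}$, with the standard choice and a parameter $\mu_j$ for which Assumption \ref{a:par} holds. Denote the resulting $z_N$, $r_N$, $\varepsilon_N$, $\err$ by $\hat z_j$, $\hat r_j$, $\hat\varepsilon_j$, $\err_j$, and set
\[
v_j=v_{j-1}-\frac{\hat r_j-\hat\varepsilon_j}{\mu_j}.
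\]
By \eqref{eq:rN}, this point can be computed without knowing $\hat\varepsilon_j$.

\begin{corollary}\label{C:restart}
Let $z^*\in S$, assume that $\mu_{j+1}\le\mu_j/2$ for all $j$, and put $D_j=\norm{v_0-z^*}+2\sum_{i=1}^j\err_i/\mu_i$. Then
\begin{equation}\label{eq:restart}
\Res(\hat z_j)\le2\mu_jD_j\qquad\text{and}\qquad\gap(\hat z_j,z^*)\le\frac{\mu_j}{2}D_j^2.
\end{equation}
In addition:
\begin{itemize}
\item[i)] If $\err_j\to0$, then $\Res(\hat z_j)\to0$, and all weak sequential cluster points of $(\hat z_j)$ lie in $S$. If $\err_j/\sqrt{\mu_j}\to0$, then $\gap(\hat z_j,z^*)\to0$.
\item[ii)] If $(\err_j/\mu_j)\in\ell^1$, then $\Res(\hat z_j)$ and $\gap(\hat z_j,z^*)$ are $o(\mu_j)$, and $(\hat z_j)$ converges weakly to a point of $S$.
\end{itemize}
\end{corollary}

Both results are proved in Section \ref{s:proof}.

\subsection{The role of the parameters}

In the first two examples, $L>0$ and $\sigma_k\equiv0$. We number the iterations of the restarted method consecutively, and write $e_k$ for the norm of the $k$-th error. Run $j$ consists of the indices $I_j=\{2^j-1,\dots,2^{j+1}-2\}$, and Theorem \ref{T:main} ii) gives
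\begin{equation}\label{eq:Ej}
\err_j\le9\min\bigg\{\Big(\sum_{k\in I_j}e_k^2\Big)^{1/2},\ \sqrt{1+j}\,\max_{k\in I_j}e_k\bigg\}.
\end{equation}
Rates in $k$ refer to the latest output $\hat z_j$ available after $k$ iterations.

\begin{example}
Let $\mu_j=45L/4^j$. The residual tends to zero if $(e_k)\in\ell^2$, and also if $e_k\sqrt{\ln k}\to0$. Suppose next that $e_k\le\bar e_k$, where $(\bar e_k)$ is nonincreasing and $\sum k\sqrt{\ln k}\,\bar e_k<\infty$. Then $(\err_j/\mu_j)\in\ell^1$, by \eqref{eq:Ej} and Cauchy condensation. The residual and the gap are therefore $o(1/k^2)$, and the outputs converge weakly. We do not know whether the factor $\sqrt{\ln k}$ can be removed.
\end{example}

\begin{example}
For a comparison under exactly the error conditions of \cite{GMP}, let $\mu_j=45L/2^j$ and use $\err_j\le9\sum_{k\in I_j}e_k$. If $\sum\sqrt k\,e_k<\infty$, both the gap and the residual tend to zero. If $\sum ke_k<\infty$, both are $o(1/k)$, and the outputs converge weakly.
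\end{example}

\begin{example}
Equality in the first condition of Assumption \ref{a:par} gives a better constant. Let $L>0$, suppose there are no errors, and take $\sigma_k\equiv0$. Define $a_k>0$ by $La_k^2=(t_{k-1}+a_k)\lambda_{k-1}$, and let $N-1$ be the first index with $t_{N-1}\ge t^*:=L/(\theta\mu)$. At most $\ln(1+t^*)/\ln(1+\theta)$ indices $k\le N-2$ satisfy $\tau_k>(1+\theta)\tau_{k-1}$. For each of the others,
\[
\sqrt{\frac{(1-\theta)\mu}{L}}=\frac{a_k}{\sqrt{t_k}\,\tau_{k-1}}\le(1+\theta)\int_{t_{k-1}}^{t_k}\frac{dt}{\sqrt t\,(1+t)}.
\]
The integral over $(0,\infty)$ equals $\pi$, so
\[
N\le\pi(1+\theta)\sqrt{\frac{L}{(1-\theta)\mu}}+\frac{\ln(1+t^*)}{\ln(1+\theta)}+2.
\]
Letting $\mu\to0$ with $\theta=1/\ln(1/\mu)$, we obtain $\Res(z_N)\le(2\pi^2+o(1))LR/N^2$.
\end{example}

\section{Proof of Theorem \ref{T:main}}\label{s:proof}

For $s\in\partial h(z)$ and any $w,z'$, convexity and the descent lemma give
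\begin{equation}\label{eq:three}
\Psi(z)-\Psi(z')\le\inner{s+\nabla H(w)}{z-z'}+\frac L2\norm{z-w}^2.
\end{equation}
Let $s_k\in\partial h(z_k)$ be the subgradient selected by \eqref{eq:alg} or \eqref{eq:last}. Fix $\zeta\in\dom\Psi$. For $0\le k\le N-1$, write
\[
U_k=u_k-\zeta,\qquad P_k=z_0-\zeta+t_k(z_k-\zeta),\qquad\delta_k=\norm{u_k-u_{k-1}},
\]
with $\delta_0=0$, and define the energy
\[
E_k=2t_k\gap(z_k,\zeta)+\lambda_k\norm{U_k}^2-\mu\norm{P_k}^2-2\inner{\xi_k}{U_k}+\sigma_k\delta_k^2.
\]
Terms multiplied by $t_0=0$ are omitted throughout, so $z_0$ need not lie in $\dom\Psi$. Note that $E_0=-\theta\mu\norm{z_0-\zeta}^2$.

\begin{lemma}\label{L:energy}
Under Assumption \ref{a:par}, for $1\le k\le N-1$,
\[
E_k\le E_{k-1}+\frac{a_k\norm{\varepsilon_k}^2}{\theta\mu(\tau_k+\tau_{k-1})}.
\]
\end{lemma}

\begin{proof}
The first line of \eqref{eq:alg} gives
\begin{equation}\label{eq:ids}
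a_kU_k=t_{k-1}(z_k-z_{k-1})+a_k(z_k-\zeta)=P_k-P_{k-1},\qquad z_k-w_k=\frac{a_k}{t_k}(u_k-u_{k-1}).
\end{equation}
Apply \eqref{eq:three} at $(z,w)=(z_k,w_k)$, with $z'=z_{k-1}$ and weight $t_{k-1}$, and with $z'=\zeta$ and weight $a_k$. The sum is
\[
t_k\big(\Psi(z_k)-\Psi(\zeta)\big)-t_{k-1}\big(\Psi(z_{k-1})-\Psi(\zeta)\big)\le a_k\inner{s_k+\nabla H(w_k)}{U_k}+\frac{La_k^2}{2t_k}\delta_k^2.
\]
For the coupling term, \eqref{eq:ids} and the monotonicity of $K$ give
\[
t_k\inner{K\zeta}{z_k-\zeta}-t_{k-1}\inner{K\zeta}{z_{k-1}-\zeta}=a_k\inner{K\zeta}{U_k}\le a_k\inner{Ku_k}{U_k}.
\]
Hence, with $p_k=s_k+\nabla H(w_k)+Ku_k$,
\begin{equation}\label{eq:gapstep}
2t_k\gap(z_k,\zeta)-2t_{k-1}\gap(z_{k-1},\zeta)\le2a_k\inner{p_k}{U_k}+\frac{La_k^2}{t_k}\delta_k^2.
\end{equation}
The inclusion in \eqref{eq:alg} says that
\[
a_kp_k=\lambda_{k-1}(u_{k-1}-u_k)+\mu a_k(P_{k-1}-\tau_{k-1}U_k)+(\xi_k-\xi_{k-1})+a_k\varepsilon_k.
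\]
We pair each of the four terms with $2U_k$. For the first,
\[
2\lambda_{k-1}\inner{u_{k-1}-u_k}{U_k}=\lambda_{k-1}\big(\norm{U_{k-1}}^2-\norm{U_k}^2-\delta_k^2\big).
\]
For the second, $P_k=P_{k-1}+a_kU_k$ and $\tau_k=\tau_{k-1}+a_k$ give
\[
2\mu a_k\inner{P_{k-1}-\tau_{k-1}U_k}{U_k}=\mu\norm{P_k}^2-\mu\norm{P_{k-1}}^2-\mu(\tau_k^2-\tau_{k-1}^2)\norm{U_k}^2.
\]
For the third, we use \eqref{eq:relative}:
\begin{align*}
2\inner{\xi_k-\xi_{k-1}}{U_k}&=2\inner{\xi_k}{U_k}-2\inner{\xi_{k-1}}{U_{k-1}}-2\inner{\xi_{k-1}}{u_k-u_{k-1}}\\
&\le2\inner{\xi_k}{U_k}-2\inner{\xi_{k-1}}{U_{k-1}}+\sigma_{k-1}\big(\delta_{k-1}^2+\delta_k^2\big).
\end{align*}
For the fourth, Young's inequality and $\tau_k^2-\tau_{k-1}^2=a_k(\tau_k+\tau_{k-1})$ give
\[
2a_k\inner{\varepsilon_k}{U_k}\le\theta\mu(\tau_k^2-\tau_{k-1}^2)\norm{U_k}^2+\frac{a_k\norm{\varepsilon_k}^2}{\theta\mu(\tau_k+\tau_{k-1})}.
\]
Insert these four relations into \eqref{eq:gapstep}. On the right-hand side, the coefficient of $\norm{U_k}^2$ is
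\[
-\lambda_{k-1}-(1-\theta)\mu(\tau_k^2-\tau_{k-1}^2)=-\lambda_k.
\]
The coefficient of $\delta_k^2$ is $La_k^2/t_k-\lambda_{k-1}+\sigma_{k-1}$, which is at most $-\sigma_k$ by Assumption \ref{a:par}. Rearranging gives the claim.
\end{proof}

The energy has no sign, because of the term $-\mu\norm{P_k}^2$. However, the lemma holds for every $\zeta$, so we may take $\zeta=z_N$. The last step \eqref{eq:last} then compensates for this term. The outcome is that $z_N$ approximates the resolvent $(I+\mu^{-1}T)^{-1}z_0$ with a relative residual.

\begin{proposition}\label{P:resolvent}
Under Assumption \ref{a:par},
\[
\norm{r_N+\mu(z_N-z_0)}^2\le\left(1-\frac{\theta^2}{2}\right)\mu^2\norm{z_N-z_0}^2+\err^2.
\]
\end{proposition}

\begin{proof}
Let $n=N-1$ and $\zeta=z_N$. Write
\[
t=t_n,\quad d=z_0-z_N,\quad q=z_n-z_N,\quad e=\norm{\varepsilon_N},\quad\Sigma=\sum_{k=1}^n\frac{a_k\norm{\varepsilon_k}^2}{\tau_k+\tau_{k-1}}.
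\]
Since $\sigma_n\le\lambda_{n-1}\le\lambda_n$, condition \eqref{eq:relative} gives
\[
\lambda_n\norm{U_n}^2-2\inner{\xi_n}{U_n}+\sigma_n\delta_n^2\ge(\lambda_n-\sigma_n)\norm{U_n}^2\ge0.
\]
Summing Lemma \ref{L:energy} over $k$, and using $P_n=d+tq$, we obtain
\begin{equation}\label{eq:upper}
2t\,\gap(z_n,z_N)\le(1-\theta)\mu\norm d^2+2\mu t\inner dq+\mu t^2\norm q^2+\frac{\Sigma}{\theta\mu}.
\end{equation}
Next, apply \eqref{eq:three} with $z=z_N$ and $w=z'=z_n$. Together with \eqref{eq:last} and \eqref{eq:relative}, it gives
\begin{align}
\gap(z_n,z_N)&\ge\inner{s_N+\nabla H(z_n)+Kz_N}{q}-\frac L2\norm q^2\notag\\
&=\inner{\gamma q+\mu d+\xi_N+\varepsilon_N}{q}-\frac L2\norm q^2\notag\\
&\ge\left(\gamma-\sigma_N-\frac L2\right)\norm q^2+\mu\inner dq-e\norm q.\label{eq:lower}
\end{align}
The terms in $\inner dq$ cancel when we combine \eqref{eq:upper} and \eqref{eq:lower}. Setting $c=2\gamma-2\sigma_N-L-\mu t$, we are left with
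\[
t\big(c\norm q^2-2e\norm q\big)\le(1-\theta)\mu\norm d^2+\frac{\Sigma}{\theta\mu}.
\]
By the definition of $\gamma$ and Assumption \ref{a:par},
\[
c=\gamma+\sigma_N=\mu t+L+4\sigma_N\le(1+\theta)\mu t.
\]
Multiplying the previous inequality by $c/t$ and adding $e^2$, we find
\[
\big(c\norm q-e\big)^2\le(1-\theta^2)\mu^2\norm d^2+\frac2\theta(\Sigma+e^2)=:M^2,\qquad M\ge0.
\]

Since $\gamma\ge L$, the map $\gamma I-\nabla H$ is $\gamma$-Lipschitz, by the cocoercivity of $\nabla H$ (the Baillon--Haddad theorem, see \cite{BC}). Therefore \eqref{eq:rN} gives
\[
\norm{r_N-\mu d}\le(\gamma+\sigma_N)\norm q+e=c\norm q+e\le M+2e.
\]
Finally, let $\kappa=\theta^2/2$. We have $\frac{1-\theta^2}{1-\kappa}\le1-\kappa$ and $\frac1{1-\kappa}\le2$, so
\[
(M+2e)^2\le\frac{M^2}{1-\kappa}+\frac{4e^2}{\kappa}\le(1-\kappa)\mu^2\norm d^2+\frac{12}{\theta^2}(\Sigma+e^2).
\]
The last term is at most $\err^2$.
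\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Expanding the square in Proposition \ref{P:resolvent} gives
\[
\norm{r_N}^2-2\mu\inner{r_N}{z_0-z_N}+\frac{\theta^2\mu^2}{2}\norm{z_N-z_0}^2\le\err^2.
\]
By \eqref{eq:sandwich}, $\inner{r_N}{z_0-z_N}\le\inner{r_N}{z_0-\zeta}-\gap(z_N,\zeta)$. Substitute this, divide by $\mu^2$, and add $\norm{z_0-\zeta}^2$ to both sides to obtain \eqref{eq:main}.

For i), take $\zeta=z^*$. Then $\gap(z_N,z^*)\ge0$ by \eqref{eq:sandwich}, so all three terms on the left of \eqref{eq:main} are nonnegative. The first gives the bound on the gap. The second gives $\norm{z_0-z^*-r_N/\mu}\le R+\err/\mu$, and hence the bound on $\norm{r_N}$.

Part ii) follows from Lemma \ref{L:weights} in the appendix, since $8\sqrt{6/5}<9$ and $\mu t_{N-1}/2\ge45L/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:restart}]
Let $\rho_j=\err_j/\mu_j$ and $v_j'=v_{j-1}-\hat r_j/\mu_j$. Then $\norm{v_j-v_j'}\le\rho_j$, and \eqref{eq:main} reads
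\begin{equation}\label{eq:fejer}
\frac{2}{\mu_j}\gap(\hat z_j,z^*)+\norm{v_j'-z^*}^2+\frac18\norm{\hat z_j-v_{j-1}}^2\le\norm{v_{j-1}-z^*}^2+\rho_j^2.
\end{equation}
It follows that
\begin{equation}\label{eq:quasi}
\norm{v_j-z^*}\le\norm{v_j'-z^*}+\rho_j\le\norm{v_{j-1}-z^*}+2\rho_j\le D_j.
\end{equation}
Theorem \ref{T:main} i), with $R=D_{j-1}$, now gives \eqref{eq:restart}, and also $\norm{\hat r_j}\le2\mu_jD_j$.

For i), observe that, for $s\in\{1/2,1\}$,
\[
\mu_j^sD_j\le\mu_j^sD_0+2\sum_{i=1}^j2^{-s(j-i)}\mu_i^{s-1}\err_i.
\]
The right-hand side tends to zero if $\mu_j^{s-1}\err_j\to0$, which proves both limits. The assertion on cluster points holds because $\hat r_j\in T\hat z_j$ tends to zero strongly and $T$ is maximally monotone.

For ii), we have $D:=\sup_jD_j<\infty$, and \eqref{eq:quasi} shows that $\norm{v_j-z^*}$ converges for every $z^*\in S$. It also gives $\norm{v_j-z^*}^2\le\norm{v_j'-z^*}^2+2D\rho_j$. Summing \eqref{eq:fejer}, we conclude that
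\[
\sum_j\frac{\gap(\hat z_j,z^*)}{\mu_j}<\infty\qquad\text{and}\qquad\sum_j\norm{\hat z_j-v_{j-1}}^2<\infty.
\]
By Proposition \ref{P:resolvent}, $\norm{\hat r_j}\le\mu_j\big(2\norm{\hat z_j-v_{j-1}}+\rho_j\big)=o(\mu_j)$. The sequences $(v_j)$ and $(\hat z_j)$ have the same weak sequential cluster points, which lie in $S$ by i). Opial's lemma (see \cite{BC}) completes the proof.
\end{proof}

\begin{remark}
Inequality \eqref{eq:main} does not require a saddle point. For $s\in T\zeta$, \eqref{eq:sandwich} and Young's inequality give
\[
\frac2\mu\gap(z_N,\zeta)+\frac{\theta^2}{2}\norm{z_N-z_0}^2\ge-\frac{2\norm s}{\mu}\norm{z_0-\zeta}-\frac{2\norm s^2}{\theta^2\mu^2}.
\]
Arguing as for i), we obtain $\Res(z_N)\le2\mu\norm{z_0-\zeta}+\frac{\sqrt2}{\theta}\Res(\zeta)+\err$ for every $\zeta$.
\end{remark}

\section{Relevant special cases}\label{s:special}

We use the standard choice throughout this section.

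\subsection{A fully split algorithm}

Take $\xi_k=a_kK(u_k-u_{k-1})$ for $k<N$, and $\xi_N=K(z_N-z_{N-1})$. The implicit occurrences of $K$ then cancel in \eqref{eq:alg} and \eqref{eq:last}. Using \eqref{eq:ids}, the steps become
\begin{equation}\label{eq:split}
z_k=\prox_{h/\alpha_k}\left(w_k-\frac{d_k-\varepsilon_k}{\alpha_k}\right),
\end{equation}
where
\begin{align*}
d_k&=\nabla H(w_k)+Ku_{k-1}+\frac{\xi_{k-1}}{a_k}+\mu(u_{k-1}-z_0)+\mu t_{k-1}(u_{k-1}-z_{k-1})\qquad(k<N),\\
d_N&=\nabla H(z_{N-1})+Kz_{N-1}+\mu(z_{N-1}-z_0).
\end{align*}
An iteration costs one evaluation each of $\nabla F$, $\nabla G$, $A$, $A^*$ and the proximity operators of $f$ and $g$.

\begin{proposition}\label{P:split}
Theorem \ref{T:main} applies to \eqref{eq:split} for every positive $\mu\ge45L/N^2+26\|A\|/N$. With equality, and $\norm{z_0-z^*}\le R$ for some $z^*\in S$,
\[
\Res(z_N)\le\left(\frac{90L}{N^2}+\frac{52\|A\|}{N}\right)R+\err.
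\]
\end{proposition}

\begin{proof}
Condition \eqref{eq:relative} holds with $\sigma_k=\|A\|a_k$ for $k<N$, and $\sigma_N=\|A\|$. By Lemma \ref{L:weights},
\[
\frac{La_k^2}{t_k}+\sigma_k+\sigma_{k-1}\le\left(\frac{45L}{N^2}+\frac{26\|A\|}{N}\right)\frac{\lambda_{k-1}}{\mu}\le\lambda_{k-1}.
\]
Moreover, $\mu t_{N-1}/2\ge(45L+26N\|A\|)/8\ge L+4\|A\|$. Thus Assumption \ref{a:par} holds.
\end{proof}

Both terms of the rate are optimal up to constants; see Appendix \ref{app:lower}. Corollary \ref{C:restart} applies as well, with $\mu_j=45L/4^j+26\|A\|/2^j$.

\subsection{Implementation issues}

When gradients are expensive, it is better to keep the implicit iteration and solve its subproblems by \eqref{eq:split}. The relative tolerances make this possible without logarithmic losses.

\begin{proposition}
Let $\epsilon,R>0$, and suppose that $\norm{z_0-z^*}\le R$ for some $z^*\in S$. A point with $\Res(z)\le\epsilon$ can be computed with
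\[
\bigO\left(1+\sqrt{\frac{LR}{\epsilon}}\right)
\]
evaluations of $\nabla F$ and $\nabla G$, and
\[
\bigO\left(1+\sqrt{\frac{LR}{\epsilon}}+\frac{\|A\|R}{\epsilon}\right)
\]
evaluations of $A$, $A^*$ and the proximity operators of $f$ and $g$. The implied constants are absolute.
\end{proposition}

\begin{proof}
Take $\mu=\epsilon/(2R)$, $N=\max\{2,\lceil\sqrt{90L/\mu}\,\rceil\}$, $\varepsilon_k\equiv0$, and
\[
\sigma_k=\frac{\lambda_{k-1}}{4}\quad(1\le k<N),\qquad\sigma_N=\frac{\mu t_{N-1}}{16}.
\]
Lemma \ref{L:weights} gives $La_k^2/t_k\le\lambda_{k-1}/2$ and $\mu t_{N-1}\ge45L/2$, so Assumption \ref{a:par} holds. By Theorem \ref{T:main}, $\Res(z_N)\le\epsilon$ provided that \eqref{eq:relative} is satisfied.

In the notation of Remark \ref{r:subproblem}, it suffices to find $z_k$ and $\varrho_k\in T_kz_k$ with
\begin{equation}\label{eq:inner}
\norm{\varrho_k}\le\frac{\alpha_k}{36}\norm{z_k-w_k},
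\end{equation}
and to set $\xi_k=a_k\varrho_k$. Indeed, for $k<N$ we have $a_k\le3\tau_{k-1}$, and \eqref{eq:ids} gives
\[
\norm{\xi_k}\le\frac{\lambda_{k-1}+\mu a_k\tau_{k-1}}{36}\,\delta_k\le\frac{7\lambda_{k-1}}{36}\,\delta_k\le\sigma_k\delta_k.
\]
For $k=N$, since $t_{N-1}\ge1$, we have $\alpha_N\le\left(2+\frac3{16}+\frac2{45}\right)\mu t_{N-1}\le36\sigma_N$.

The inclusion $0\in T_kz$ is a problem of the form \eqref{PD}. It has no smooth terms, its coupling operator is $(1+\beta_k)A$, and its nonsmooth part is $h+\frac{\alpha_k}{2}\norm{\cdot}^2-\inner{c_k}{\cdot}$. The proximity operator of this function reduces to that of $h$. Since $T_k$ is maximally monotone and $\alpha_k$-strongly monotone, it has a unique zero $\bar z_k$.

Apply \eqref{eq:split} to this problem, from $w_k$ and with $\alpha_k/74$ in place of $\mu$. By Proposition \ref{P:split}, $\bigO\big(1+(1+\beta_k)\|A\|/\alpha_k\big)$ iterations produce $z_k$ and $\varrho_k\in T_kz_k$ with
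\[
37\norm{\varrho_k}\le\alpha_k\norm{w_k-\bar z_k}\le\alpha_k\norm{w_k-z_k}+\norm{\varrho_k},
\]
where the last inequality uses strong monotonicity. This is \eqref{eq:inner}. Finally, since $\tau_k\le4\tau_{k-1}$,
\[
\sum_{k=1}^N\frac{1+\beta_k}{\alpha_k}\le\frac1\mu+\sum_{k=1}^{N-1}\frac{a_k}{\lambda_{k-1}}\le\frac1\mu+\frac8\mu\sum_{k=1}^{N-1}\left(\frac1{\tau_{k-1}}-\frac1{\tau_k}\right)\le\frac9\mu.
\]
The total number of inner iterations is therefore $\bigO(N+\|A\|/\mu)$, while $\nabla H$ is evaluated $N$ times.
\end{proof}

\begin{remark}
For the problem of minimizing $\Phi$ subject to $Ax=b$, the dual component of $r_N$ is $b-Ax_N$, and $\gap(z_N,z^*)=\Phi(x_N)-\Phi(x^*)+\inner{y^*}{Ax_N-b}$. Hence Theorem \ref{T:main} bounds the infeasibility $\norm{Ax_N-b}$, the stationarity error $\dist(-A^*y_N,\partial\Phi(x_N))$ and the objective error $|\Phi(x_N)-\Phi(x^*)|$ at the same point. In the error-free case, all three are $\bigO(\mu)$.
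\end{remark}

\appendix
\section{Appendix}

\subsection{The standard weights}

\begin{lemma}\label{L:weights}
For the choice \eqref{eq:standard}, we have $t_{N-1}\ge N^2/4$ and, for $1\le k\le N-1$,
\[
\tau_k\le4\tau_{k-1},\qquad\frac{a_k}{\tau_k+\tau_{k-1}}\le\frac{6}{5(N-k+1)},
\]
\[
\frac{a_k^2}{t_k}\le\frac{45\lambda_{k-1}}{\mu N^2},\qquad a_k+a_{k-1}\le\frac{26\lambda_{k-1}}{\mu N}.
\]
\end{lemma}

\begin{proof}
Let $\omega=\pi/(2N)\le\pi/4$ and $j=N-k\ge1$. Then $t_k=\cot^2(j\omega)$ and $\tau_k=\sin^{-2}(j\omega)$. By convexity, $\tan\omega\le4\omega/\pi=2/N$, which gives the bound on $t_{N-1}$.

Since $s\mapsto(\sin s)/s$ decreases on $(0,\pi)$, we have $\tau_k/\tau_{k-1}\le(1+1/j)^2\le4$. Consequently,
\[
\frac{a_k}{\tau_k+\tau_{k-1}}\le\frac{2j+1}{2j^2+2j+1}\le\frac{6}{5(j+1)},
\]
where the last inequality is equivalent to $(2j-1)(j-1)\ge0$. Next,
\[
\frac{a_k}{\tau_k\tau_{k-1}}=\sin^2\big((j+1)\omega\big)-\sin^2(j\omega)=\sin\omega\,\sin\big((2j+1)\omega\big),\qquad\frac{\tau_k^2}{t_k}=\frac{4}{\sin^2(2j\omega)}.
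\]
Using the monotonicity of $(\sin s)/s$ once more, we obtain
\[
\frac{a_k^2}{t_k\tau_{k-1}^2}\le4\omega^2\left(\frac{2j+1}{2j}\right)^2\le\frac{9\pi^2}{4N^2},\qquad\frac{a_k}{\tau_{k-1}^2}\le\frac{\tau_k}{\tau_{k-1}}\,\omega\le\frac{2\pi}{N}.
\]
Finally, $a_{k-1}\le a_k$ because $\tan^2$ is convex. The last two claims follow from $\tau_{k-1}^2=2\lambda_{k-1}/\mu$, $9\pi^2/2<45$ and $8\pi<26$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

The orders $LR/N^2$ and $\|A\|R/N$ are already optimal for the residual of linear equations, among all deterministic methods. This is due to Nemirovsky \cite{Nem}. For completeness, we recall the argument for methods that start at $0$ and stay in the span of the vectors they compute.

Let $n\ge2$, and let $B$ be the $n\times n$ matrix with $1$ on the diagonal and $-1$ just below it, so that $\|B\|\le2$. Write $\mathbf e_1$ for the first basis vector and $\mathbf 1$ for the vector of ones. Then $B\mathbf 1=\mathbf e_1$, and $\inner{\mathbf 1}{Bx}$ is the last coordinate of $x$.

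First, let $A=0$, $f=g=G=0$ and $F(x)=\frac L4\left(\frac12\norm{B^*x}^2-\inner{\mathbf e_1}{x}\right)$. The minimizer $(n,n-1,\dots,1)$ has norm $R\le n^{3/2}$. After fewer than $n$ gradient evaluations, the last coordinate of $x$ is still zero. Hence $\inner{\mathbf 1}{\nabla F(x)}=-L/4$, and
\[
\Res(z)\ge\frac{L}{4\sqrt n}\ge\frac{LR}{4n^2}.
\]
The subproblems of Remark \ref{r:subproblem} are trivial in this example, so solving them exactly does not help.

Second, let $\Phi=0$, $A=B$ and $\Gamma(y)=\inner{\mathbf e_1}{y}$. The saddle point $(\mathbf 1,0)$ has norm $R=\sqrt n$. After fewer than $n$ products with $A$ or $A^*$, the last coordinate of $x$ is zero. Hence $\inner{\mathbf 1}{Ax-\mathbf e_1}=-1$, and
\[
\Res(z)\ge\frac1{\sqrt n}\ge\frac{\|A\|R}{2n}.
\]

\end{document}
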